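# The Doubly Transitive Information Bottleneck Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the Information Bottleneck for a Markov chain $\mathsf Y\to\mathsf X\to\mathsf W$ on finite alphabets, with $\mathsf X$ uniform on $n\ge3$ letters. We ask how symmetric the channel from $\mathsf X$ to $\mathsf Y$ must be for a Hamming test channel, possibly followed by erasures, to be optimal. We show that a transitive group of input symmetries guarantees this if and only if it is doubly transitive. For doubly transitive channels we determine the whole bottleneck curve and all optimal test channels. The same solution holds for additive noise that is uniform on a difference set. It also gives a tight upper bound on information combining at a parity check with uniform inputs and uniformly random nonzero coefficients over a finite field.

## I. Introduction

Let $\mathsf X$ be a random variable on $n$ letters with probability vector $\mathbf q$, and let $\mathsf Y$ be the output of a finite channel $T$ with input $\mathsf X$. The Information Bottleneck (IB) function of Tishby, Pereira and Bialek [1] is

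$$R_T(\mathbf q,C)\triangleq\max\{I(\mathsf Y;\mathsf W):\ \mathsf Y\to\mathsf X\to\mathsf W,\ I(\mathsf X;\mathsf W)\le C\}.\tag{1}$$

It measures how much a rate-$C$ description of $\mathsf X$ can reveal about $\mathsf Y$, and it is equivalent to the conditional entropy bound of Witsenhausen and Wyner [2]. The general problem is NP-hard [3], and few instances have explicit solutions.

For a uniform binary input, symmetry determines the optimal test channel. By Mrs. Gerber's Lemma [4] and its extension [5], a binary symmetric test channel is optimal for every binary-input symmetric $T$. This is one of the extremes of information combining [6], [7].

Dikshtein and Shamai [8] proposed to extend this picture to larger alphabets through the input symmetry group of $T$. They treated transitive groups, where the shape of the optimal posterior is left to an optimization over the simplex. For the Hamming channel they identified that shape using a lemma of Witsenhausen [9]. The complete Hamming solution is due to Gu and Polyanskiy [10] and to Benger, Asoodeh and Chen [11]. The latter showed that an erasure letter, absent from [8], is needed at low rates.

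Another solved case follows from Bristiel and Caputo [12, Th. 1.1]: if $\mathsf Y$ is a uniformly random $k$-set containing $\mathsf X$, the curve is linear. On the other hand, a numerical example in [13, Remark 3] shows that the Hamming shape can be suboptimal for a ternary circulant channel.

In this work we ask *which symmetry groups force the Hamming solution*. For a uniform input and $n\ge3$, we prove that among transitive groups these are exactly the doubly transitive ones (Theorems 1 and 3).

The channels solved in [9]–[11] and [12, Th. 1.1] are invariant under all $n!$ permutations. A doubly transitive group may have only $n(n-1)$ elements, so the output entropy need not be separable or symmetric in the input probabilities. The main example is the affine group of a finite field, which is the symmetry created by random edge labels in nonbinary LDPC codes [14]. Our proof uses only the joint law of two likelihood ratios at a time, so it also covers block designs without symmetries.

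## II. Notations and Basic Properties

Logarithms are natural and $N\triangleq n-1$. We write $\Delta_n$ for the probability simplex, $\mathbf u$ for the uniform vector and $\mathbf e_i$ for the vertices. The transition matrix has entries $T_{yi}=\mathsf P(\mathsf Y=y\mid\mathsf X=i)$ and no zero row.

Draw $\mathsf Y$ according to $T\mathbf u$ and define the likelihood ratios

$$L_i\triangleq T_{\mathsf Yi}/(T\mathbf u)_{\mathsf Y},\qquad 1\le i\le n.$$

They satisfy $L_i\ge0$, $\mathbb EL_i=1$ and $\sum_iL_i=n$. For $\mathbf p\in\Delta_n$, put $S=\sum_ip_iL_i$ and

$$F(\mathbf p)\triangleq\mathbb E[S\log S],\qquad D(\mathbf p)\triangleq\sum_ip_i\log(np_i).$$

These are the divergences of $T\mathbf p$ from $T\mathbf u$ and of $\mathbf p$ from $\mathbf u$.

As in [2], a test channel is described by its random posterior $\mathbf p_{\mathsf W}$, which is subject only to $\mathbb E\mathbf p_{\mathsf W}=\mathbf q$. Then

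$$I(\mathsf Y;\mathsf W)=\mathbb EF(\mathbf p_{\mathsf W})-F(\mathbf q),\qquad I(\mathsf X;\mathsf W)=\mathbb ED(\mathbf p_{\mathsf W})-D(\mathbf q).\tag{2}$$

Unless stated otherwise, $\mathbf q=\mathbf u$ and $R(C)=R_T(\mathbf u,C)$.

A *Hamming vector* with parameter $\beta\in[0,1]$ is any permutation of $\mathbf v_\beta=\beta\mathbf e_1+(1-\beta)\mathbf u$. With $S_\beta=1+\beta(L_1-1)$, set

$$f(\beta)\triangleq F(\mathbf v_\beta)=\mathbb E[S_\beta\log S_\beta],$$

$$g(\beta)\triangleq D(\mathbf v_\beta)=\frac{1+N\beta}{n}\log(1+N\beta)+\frac{N(1-\beta)}{n}\log(1-\beta).$$

## III. The Doubly Transitive Information Bottleneck

We first define the channels and test channels that appear in the main result.

**Definition 1.** The *input symmetry group* of $T$ consists of the permutation matrices $G$ such that $TG=\Pi T$ for some permutation matrix $\Pi$ [2]. We call $T$ *doubly transitive* if this group is transitive on ordered pairs of distinct inputs. We call $T$ *pairwise symmetric* if all pairs $(L_i,L_j)$ with $i\ne j$ have the same law.

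If $TG=\Pi T$, then $\Pi$ fixes $T\mathbf u$, so $G$ preserves the law of $(L_1,\dots,L_n)$. Hence every doubly transitive channel is pairwise symmetric.

**Definition 2.** The *erased Hamming channel* $\mathcal H(\beta,\theta)$ outputs an erasure with probability $1-\theta$. Otherwise, on input $i$, it outputs a letter drawn from $\beta\mathbf e_i+(1-\beta)\mathbf u$.

If the $L_i$ are identically distributed, this test channel gives $I(\mathsf X;\mathsf W)=\theta g(\beta)$ and $I(\mathsf Y;\mathsf W)=\theta f(\beta)$.

We say that $T$ is *of erasure type* if each row is constant or has a single nonzero entry. For a pairwise symmetric channel of this type, $F$ is a multiple of $D$. Then $R$ is linear, and every test channel with $I(\mathsf X;\mathsf W)=C$ is optimal. The main theorem covers all other pairwise symmetric channels.

**Theorem 1.** *Let $n\ge3$, let $\mathsf X$ be uniform, and let $T$ be pairwise symmetric and not of erasure type. Then $f/g$ has a unique maximizer $\beta_c$ on $(0,1]$. With $C_c=g(\beta_c)$ and $\lambda_c=f(\beta_c)/g(\beta_c)$,*

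$$R(C)=\begin{cases}\lambda_cC,&0\le C\le C_c,\\ f(g^{-1}(C)),&C_c\le C\le\log n.\end{cases}\tag{3}$$

*The optimal test channel is $\mathcal H(\beta_c,C/C_c)$ in the first range and $\mathcal H(g^{-1}(C),1)$ in the second. It is unique up to relabeling outputs and merging outputs with equal posteriors. Moreover, $\beta_c=1$ if and only if*

$$\frac{H(\mathsf X|\mathsf Y)}{\log n}\ge\frac{\bar k-1}{n-1},\qquad\text{where }\bar k\triangleq\mathbb E\,|\{i:L_i>0\}|.\tag{4}$$

The curve therefore depends on $T$ only through the law of one likelihood ratio. For $0<C<C_c$ an optimal test channel needs $n+1$ outputs, as was shown for Hamming channels in [11].

The substance of the theorem is the following statement about the Lagrangian.

**Proposition 1.** *Under the assumptions of Theorem 1, for every $\lambda\ge0$, every maximizer of $F-\lambda D$ on $\Delta_n$ is a Hamming vector.*

We prove Proposition 1 in Appendix B. Theorem 1 and the next corollary are derived from it in Appendix C.

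**Corollary 1.** *Let $T$ be as in Theorem 1.*

1. *For all $\mathbf p\in\Delta_n$ we have $F(\mathbf p)\le R(D(\mathbf p))$. The strong data processing constant $\sup_{\mathbf p\ne\mathbf u}F(\mathbf p)/D(\mathbf p)$ equals $\lambda_c$.*
2. *Let $\mathbf q\in\Delta_n$ and $0\le C\le H(\mathbf q)$. Then*
$$R_T(\mathbf q,C)\le R(C+D(\mathbf q))-F(\mathbf q).$$
*Equality holds if $\min_iq_i\ge(1-\theta\beta)/n$, where $\mathcal H(\beta,\theta)$ is the test channel of Theorem 1 at rate $C+D(\mathbf q)$.*

### A. Finite-Field Channels

Let $n\ge3$ be a prime power. Let $\mathsf Z$ have an arbitrary distribution $\mathbf z$ on $\mathbb F_n$, and let $\mathsf A$ be uniform on $\mathbb F_n\setminus\{0\}$, with $\mathsf A,\mathsf X,\mathsf Z$ independent. Consider

$$\mathsf Y=(\mathsf A,\ \mathsf A\mathsf X+\mathsf Z).$$

The input map $x\mapsto cx+d$, $c\ne0$, is matched by the output permutation $(a,y)\mapsto(ac,y-ad)$. Hence the channel is doubly transitive, and

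$$f(\beta)=\log n-H(\beta\mathbf z+(1-\beta)\mathbf u).$$

Corollary 1, together with the erasure-type case, gives a Mrs. Gerber's Lemma for every noise $\mathbf z$. For any distribution of $\mathsf X$,

$$H(\mathsf A\mathsf X+\mathsf Z\mid\mathsf A)\ge\log n-R(\log n-H(\mathsf X)).$$

The same symmetry yields the upper extreme of information combining at a check node, with no symmetry assumption on the individual channels.

**Theorem 2.** *Let $n\ge3$ be a prime power. Let $(\mathsf X_i,\mathsf Y_i)$, $1\le i\le d$, be independent finite-valued pairs, with $\mathsf X_i$ uniform on $\mathbb F_n$ and $I(\mathsf X_i;\mathsf Y_i)=C_i>0$. Let $\mathsf A_1,\dots,\mathsf A_d$ be uniform on $\mathbb F_n\setminus\{0\}$ and independent of each other and of the pairs. Then*

$$I\Big(\sum_i\mathsf A_i\mathsf X_i;\mathsf Y^d\,\Big|\,\mathsf A^d\Big)\le\max_{\beta_i\in[g^{-1}(C_i),1]}\ g\Big(\prod_i\beta_i\Big)\prod_i\frac{C_i}{g(\beta_i)}.\tag{5}$$

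*The bound is attained by erased Hamming channels.*

The proof is given in Appendix D.

### B. Examples

*1) Block designs.* A 2-design is a family of $k$-subsets of the alphabet, called blocks, such that all pairs of letters lie in equally many blocks. Let $1<k<n$, and let $\mathsf Y$ be a uniformly chosen block containing $\mathsf X$. Then $L_i=(n/k)\mathbf 1\{i\in\mathsf Y\}$, so the channel is pairwise symmetric.

Condition (4) reads $\log k/\log n\ge(k-1)/(n-1)$, which holds by concavity of the logarithm. Therefore

$$R(C)=\Big(1-\frac{\log k}{\log n}\Big)C,\qquad0\le C\le\log n.\tag{6}$$

For the family of all $k$-subsets, this slope is the constant of [12, Th. 1.1]. We see that it is the same for every 2-design, including a projective plane, which has only $n$ blocks.

*2) Circulant channels from difference sets.* Let $B\subset\mathbb Z_n$ be a difference set of size $1<k<n$, such as the nonzero quadratic residues modulo a prime $n\equiv3\pmod4$, $n\ge7$. Let $\mathsf Y=\mathsf X\oplus\mathsf Z$, where

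$$\mathbf z=\alpha\mathbf 1_B/k+(1-\alpha)\mathbf u,\qquad0<\alpha\le1.$$

The translates of $-B$ form a 2-design, and $L_i$ is an affine function of $\mathbf 1\{\mathsf Y-i\in B\}$. Thus Theorem 1 solves these modulo-additive channels, which belong to the class considered in [8]. For $\alpha=1$ the answer is (6). For $\alpha<1$, condition (4) fails and both ranges in (3) have positive length.

## IV. The Necessity of Double Transitivity

We now show that no other transitive group guarantees the conclusion of Theorem 1, even at a single rate.

**Theorem 3.** *Let $\mathscr G$ be a transitive permutation group on $n\ge3$ letters, and let $\mathsf X$ be uniform.*

1. *If $\mathscr G$ is doubly transitive, then for every $T$ whose input symmetry group contains $\mathscr G$ and every $C\in[0,\log n]$, some erased Hamming channel is optimal in (1).*
2. *Otherwise, there is a $T$ whose input symmetry group contains $\mathscr G$ and for which no erased Hamming channel is optimal at any $C\in(0,\log n)$.*

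Part 1 follows from Theorem 1 and the erasure-type case. Part 2 is proved in Appendix E.

A group generated by one $n$-cycle is doubly transitive only for $n=2$. This explains why cyclic symmetry determines the test channel for bits and does not do so for larger alphabets.

## V. Outlook

For nonuniform inputs outside the region in Corollary 1 we have only an upper bound, and the optimal posteriors remain to be found. It would also be interesting to study the Privacy Funnel, the other problem of [8], under double transitivity. Our proof does not address it, since it relies throughout on maximizing $F-\lambda D$.

## Appendix

In Appendices A–C, $T$ satisfies the assumptions of Theorem 1. Pairwise symmetry and $\sum_jL_j=n$ give

$$\mathbb E[L_j\mid L_i]=1-\frac{L_i-1}{N},\qquad j\ne i.\tag{7}$$

Consequently, for $S=\sum_jp_jL_j$,

$$\mathbb E[S\mid L_i]=1+\beta_i(L_i-1),\qquad\beta_i\triangleq\frac{np_i-1}{N}.\tag{8}$$

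For a given $\lambda$ we write $\phi=F-\lambda D$ and $h=f-\lambda g$. Note that $h(0)=h'(0)=0$.

### A. Two Scalar Lemmas

Let $\rho=f''/g''$ on $[0,1)$, so that $h''=(\rho-\lambda)g''$. Up to an affine change of parameter, $\rho$ is a Le Cam divergence, whose concavity is known (cf. [15]).

**Lemma 1.** *The function $\rho$ is concave and $\rho'(0)>0$. If $\beta\in(0,1)$ satisfies $h(\beta)\ge0$ and $h''(\beta)\le0$, then $\rho$ is strictly decreasing on $[\beta,1)$, and $h''<0$ on $(\beta,1)$.*

*Proof.* Since $g''(\beta)=N/((1-\beta)(1+N\beta))$,

$$\rho(\beta)=\frac1N\,\mathbb E\bigg[(L_1-1)^2\Big(\frac{L_1/n}{1-\beta}+\frac{1-L_1/n}{1+N\beta}\Big)^{-1}\bigg].\tag{9}$$

A weighted harmonic mean of positive affine functions is concave, so $\rho$ is concave.

Put $m_k=\mathbb E(L_1-1)^k$. Differentiating (9) and then using (7),

$$\rho'(0)=\frac{(n-2)m_2-m_3}{N}=\frac1{2n}\,\mathbb E\big[(L_1-L_2)^2(n-L_1-L_2)\big].$$

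The last integrand is nonnegative. For some output, the vector $(L_i)$ is nonconstant and has at least two positive entries. Its largest and smallest entries differ, and their sum is below $n$ because $n\ge3$. By pairwise symmetry, $\rho'(0)>0$.

Now let $\beta$ be as stated. If $\rho\le\lambda$ on $(0,\beta)$, then $h(\beta)<0$, since $\rho$ is not constant there. Hence $\rho(\beta')>\lambda\ge\rho(\beta)$ for some $\beta'<\beta$. Concavity of $\rho$ gives both conclusions. ∎

For the second lemma, define

$$\xi(y)=(y+1)\log y-2(y-1),\qquad\Xi(b)=\frac{\xi(1+Nb)+N\xi(1-b)}{n},\qquad\omega(b)=\frac{b^2}{1+Nb}.$$

We have $\xi(1)=\xi'(1)=0$ and $\xi''(y)=(y-1)/y^2$. Let $b_0=(N-1)/(2N)$, the parameter at which the first entry of $\mathbf v_b$ is $1/2$.

**Lemma 2.** *The ratio $\Xi/\omega$ is positive and strictly increasing on $(0,b_0]$.*

*Proof.* Direct differentiation gives

$$P(b)\triangleq(1+Nb)^3\,\Xi''(b)=\frac Nn\,b\,(1+Nb)\bigg[N^2-\Big(\frac{1+Nb}{1-b}\Big)^2\bigg].$$

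The three nonconstant factors are positive and concave on $(0,b_0)$. Thus $\Xi>0$ on $(0,b_0]$, and $P$ is strictly log-concave on $(0,b_0)$. Since $P(0)=P(b_0)=0$, the derivative $P'$ changes sign once, from positive to negative.

We have $(\Xi/\omega)'=K/b^3$, where

$$K=(1+Nb)(b\,\Xi'-\Xi)-\Xi,\qquad K(0)=K'(0)=0,\qquad K''=\frac{bP'}{(1+Nb)^2}.$$

So $K$ is first strictly convex and then concave. It therefore suffices to show that $K(b_0)>0$.

Put $t=1-2/n$. Then $1+Nb_0=1/(1-t)$ and $1-b_0=1/(1+t)$. At $b=b_0$,

$$b\,\Xi'-\Xi=(1+t)\log(1+t)+(1-t)\log(1-t)-t^2=\sum_{k\ge2}\frac{t^{2k}}{k(2k-1)}\ge\frac{t^4}6,$$

$$\Xi=-\log(1-t^2)-\frac t2\log\frac{1+t}{1-t}=\sum_{k\ge2}\frac{(k-1)\,t^{2k}}{k(2k-1)}\le\frac{t^4}{6(1-t^2)}.$$

Hence $K(b_0)\ge\frac{t^4}{6}\big(\frac1{1-t}-\frac1{1-t^2}\big)>0$. ∎

### B. Proof of Proposition 1

Let $\mathbf p$ maximize $\phi$, and put $V=\phi(\mathbf p)\ge\phi(\mathbf u)=0$. Relabeling the inputs preserves pairwise symmetry, so assume $p_1\ge\dots\ge p_n$. Since $\mathbf u$ and $\mathbf e_1$ are Hamming vectors, we may assume $1/n<p_1<1$.

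**Step 1: a condition on every large coordinate.** We claim that if $p_i>1/n$, then

$$h(\beta_i)\ge0,\qquad h(\beta)\le h(\beta_i)+h'(\beta_i)(\beta-\beta_i)\quad\text{for all }\beta\in[0,1].\tag{10}$$

Write $\mathbf p=\beta_i\mathbf e_i+(1-\beta_i)\mathbf r$, where $\mathbf r\in\Delta_n$ and $r_i=1/n$. Set $\mathbf p(\beta)=\beta\mathbf e_i+(1-\beta)\mathbf r$. Then

$$D(\mathbf p(\beta))=g(\beta)+(1-\beta)D(\mathbf r).$$

Let $S(\beta)=\sum_jp_j(\beta)L_j$ and $\bar S(\beta)=1+\beta(L_i-1)$. By (8), $\bar S(\beta)=\mathbb E[S(\beta)\mid L_i]$. Therefore

$$E(\beta)\triangleq\phi(\mathbf p(\beta))-h(\beta)=\mathbb E\Big[S(\beta)\log\frac{S(\beta)}{\bar S(\beta)}\Big]-\lambda(1-\beta)D(\mathbf r).$$

Both $S(\beta)$ and $\bar S(\beta)$ are affine in $\beta$, so $E$ is convex by joint convexity of relative entropy. Also $E(1)=0$ and $E(0)=\phi(\mathbf r)\le V$. It follows that

$$h(\beta_i)=V-E(\beta_i)\ge V-(1-\beta_i)V\ge0.$$

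Next, $h\le V-E$ on $[0,1]$, with equality at the interior point $\beta_i$. A supporting line of the concave function $V-E$ at $\beta_i$ lies above $h$ and touches it there. It is thus the tangent of $h$, which proves (10).

**Step 2: only one coordinate exceeds $1/n$.** Suppose that $p_2>1/n$. Since $p_2\le1/2$, we have $0<\beta_2\le b_0$. Define

$$\kappa(\beta)=\frac{n}{N^2}\,\mathbb E\bigg[\big((L_1-1)^+\big)^2\,\frac{1+N\beta}{1+\beta(L_1-1)}\bigg].$$

This function is nondecreasing, because $L_1-1\le N$. We will show both $\kappa(\beta_2)\le\lambda$ and $\kappa(\beta_2)>\lambda$.

The second derivative of $\phi$ at $\mathbf p$ in the direction $\mathbf e_1-\mathbf e_2$ is nonpositive:

$$\mathbb E\frac{(L_1-L_2)^2}{S}\le\lambda\Big(\frac1{p_1}+\frac1{p_2}\Big).\tag{11}$$

Outputs with $S=0$ have $L_1=L_2=0$ and contribute zero. For $i=1,2$, let

$$U_i=\frac nN\cdot\frac{(L_i-1)^+}{1+\beta_i(L_i-1)}\ge0.$$

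From $a^2/S\ge2aw-Sw^2$ with $w=U_1-U_2$, and from $U_1U_2\ge0$,

$$\frac{(L_1-L_2)^2}{S}\ge2(L_1-L_2)(U_1-U_2)-S\,(U_1^2+U_2^2).$$

Conditioning on $L_1$ and using (7) and (8) gives

$$\mathbb E[(L_1-L_2)U_1]=\mathbb E[SU_1^2]=\kappa(\beta_1)/p_1,$$

and likewise with the indices exchanged. So the left side of (11) is at least $\kappa(\beta_1)/p_1+\kappa(\beta_2)/p_2$. Since $\beta_1\ge\beta_2$,

$$\kappa(\beta_2)\le\lambda.\tag{12}$$

For the opposite inequality, write $\beta=\beta_2$. By (10), both $h(\beta)$ and $h(\beta)-\beta h'(\beta)$ are nonnegative. We have $2f-\beta f'=\mathbb E\xi(S_\beta)$ and $2g-\beta g'=\Xi(\beta)$. Adding the two inequalities therefore gives

$$\mathbb E\xi(S_\beta)\ge\lambda\,\Xi(\beta).\tag{13}$$

Fix an output, and put $x_i=(L_i-1)^+/N$ and $x=\sum_ix_i\le1$. If $x>0$, at most $N$ indices have $L_j\le1$, and their deficits $1-L_j$ sum to $Nx$. The function $a\mapsto\xi(1-\beta a)$ is concave on $[0,1]$ and vanishes at zero, so it is subadditive. Pad the deficits with zeros to obtain $N$ terms. Jensen's inequality and subadditivity give

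$$\sum_{j:L_j\le1}\xi(1+\beta(L_j-1))\le N\xi(1-\beta x)\le N\sum_i\xi(1-\beta x_i).$$

This is trivial when $x=0$. Add the terms with $L_i>1$, divide by $n$, and average over the output. By Lemma 2,

$$\mathbb E\xi(S_\beta)\le\mathbb E\sum_i\Xi(\beta x_i)<\Xi(\beta)\,\mathbb E\sum_i\frac{\omega(\beta x_i)}{\omega(\beta)}=\Xi(\beta)\,\kappa(\beta).$$

The second inequality is strict because $T$ is not of erasure type, so some output has an $x_i\in(0,1)$. With (13), this gives $\kappa(\beta_2)>\lambda$, contradicting (12). Hence $p_2\le1/n$.

**Step 3: the remaining coordinates are equal.** For $j\ge2$, put $t_j=1-np_j$. By Step 2 these numbers lie in $[0,1]$, and their average is $\beta_1$. For $t\in[0,1)$, define

$$\gamma(t)\triangleq\mathbb E[L_2\log S_t]-\lambda\log(1-t)=h(t)-\Big(t+\frac1N\Big)h'(t),\tag{14}$$

where the equality follows from (7).

We first compare gradients. Take $\mathbf w\in\Delta_n$ with $w_1=p_1$ and $w_j=(1-\tau_j)/n$, where $\tau_j\in[0,1)$ for $j\ge2$. With $S=\sum_lw_lL_l$, let

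$$\Gamma_j=\mathbb E[L_j\log S]-\lambda\log(nw_j).$$

This is $\partial_j\phi(\mathbf w)$ up to a constant independent of $j$. We claim that

$$\Gamma_j\le\gamma(\tau_j)\ \text{ if }\tau_j=\min_{l\ge2}\tau_l,\qquad\Gamma_j\ge\gamma(\tau_j)\ \text{ if }\tau_j=\max_{l\ge2}\tau_l.\tag{15}$$

Write $t=\tau_j$. In the first case,

$$S=S_t+\sum_{l\ne1,j}\frac{\tau_l-t}{n}\,(L_1-L_l),$$

with nonnegative coefficients. Let $\Lambda$ be a primitive of the nonincreasing function $a\mapsto1/(1+t(a-1))$ on $[0,n]$. Since $\Lambda$ is concave, for $l\ne1,j$ we have

$$\mathbb E\Big[L_j\,\frac{L_1-L_l}{S_t}\Big]\le\mathbb E\big[L_j(\Lambda(L_1)-\Lambda(L_l))\big]=0.$$

The last equality holds because $(L_j,L_1)$ and $(L_j,L_l)$ have the same law. The bound $\log S\le\log S_t+(S-S_t)/S_t$ now gives the first inequality in (15).

In the second case $t\ge\beta_1>0$, and

$$S=\sum_{l\ne j}\frac{w_l-w_j}{t}\,\big(1+t(L_l-1)\big)$$

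is a convex combination. Concavity of the logarithm and pairwise symmetry give the second inequality in (15).

Suppose now that the $t_j$ are not all equal. We level them from both ends. For $0<m\le\sum_j(t_j-\beta_1)^+$, choose $a(m)\le\beta_1\le b(m)$ such that

$$\sum_{j\ge2}(a(m)-t_j)^+=\sum_{j\ge2}(t_j-b(m))^+=m.$$

Let $\tau_j(m)$ be the point of $[a(m),b(m)]$ nearest to $t_j$, and let $\tau_j(0)=t_j$. This defines a piecewise linear path $\mathbf w(m)$ in $\Delta_n$ from $\mathbf p$ to $\mathbf v_{\beta_1}$, with positive entries for $m>0$.

Along the path, only minimal $\tau_j$ increase and only maximal $\tau_j$ decrease. By (15), away from finitely many $m$,

$$\frac{d}{dm}\phi(\mathbf w(m))=-\frac1n\sum_{j\ge2}\Gamma_j\tau_j'\ge-\frac1n\sum_{j\ge2}\gamma(\tau_j)\tau_j'.$$

The singularity of $\gamma$ at $1$ is at most logarithmic. Integrating and using $\sum_j(\beta_1-t_j)=0$, we obtain

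$$\phi(\mathbf p)-\phi(\mathbf v_{\beta_1})\le\frac1n\sum_{j\ge2}\int_{t_j}^{\beta_1}\big(\gamma(t)-\gamma(\beta_1)\big)\,dt.\tag{16}$$

Let $\tilde h$ be $h$ minus its tangent at $\beta_1$. By (10), $\tilde h\le0$. By (14), $\gamma(t)-\gamma(\beta_1)=\tilde h(t)-(t+1/N)\tilde h'(t)$. If $t_j\le\beta_1$, integration by parts shows that the $j$th integral in (16) equals

$$2\int_{t_j}^{\beta_1}\tilde h(t)\,dt+\Big(t_j+\frac1N\Big)\tilde h(t_j)\le0.$$

By (10) we also have $h(\beta_1)\ge0$ and $h''(\beta_1)\le0$. Lemma 1 then gives $\gamma'(t)=-(t+1/N)h''(t)>0$ on $(\beta_1,1)$. So the $j$th integral is strictly negative if $t_j>\beta_1$.

At least one $t_j$ exceeds the average $\beta_1$. Thus (16) gives $\phi(\mathbf p)<\phi(\mathbf v_{\beta_1})$, contradicting maximality. We conclude that $\mathbf p=\mathbf v_{\beta_1}$. ∎

### C. Proof of Theorem 1 and Corollary 1

We first find the concave envelope of the curve $(g(\beta),f(\beta))$, as was done for Hamming channels in [11].

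The ratio $f/g$ tends to $\rho(0)$ as $\beta\downarrow0$. It exceeds $\rho(0)$ for small $\beta>0$, because $\rho'(0)>0$. Hence it has a maximizer $\beta_c\in(0,1]$.

Suppose $\beta_c<1$ and take $\lambda=\lambda_c$. Then $h\le0$ and $h(\beta_c)=0$, so $h'(\beta_c)=0$ and $\rho(\beta_c)\le\lambda_c$. By Lemma 1, $\rho$ is strictly decreasing on $[\beta_c,1)$. For $\beta\in(\beta_c,1)$,

$$f'(\beta)=\lambda_cg'(\beta_c)+\int_{\beta_c}^{\beta}\rho\,g''>\rho(\beta)g'(\beta).$$

The slope $\sigma=f'/g'$ therefore satisfies $\sigma'=(\rho-\sigma)g''/g'<0$. Beyond $\beta_c$ the curve is strictly concave with initial slope $\lambda_c$, so $f/g<\lambda_c$ there. This applies to any maximizer, and so $\beta_c$ is unique.

Let $\hat R$ denote the right side of (3). Whether or not $\beta_c<1$, it is concave and strictly increasing, and $f\le\hat R\circ g$. Fix $C\in(0,\log n)$ and put $\lambda=\hat R'(C)>0$. By Proposition 1,

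$$F(\mathbf p)-\lambda D(\mathbf p)\le\max_\beta h(\beta)=\hat R(C)-\lambda C\qquad\text{for all }\mathbf p\in\Delta_n.\tag{17}$$

Averaging over the posteriors and using (2) gives $R(C)\le\hat R(C)$. The stated test channels attain this bound.

Equality requires that $I(\mathsf X;\mathsf W)=C$ and that every posterior be a Hamming vector whose parameter maximizes $h$. The maximizing parameters are $0$ and $\beta_c$ if $C\le C_c$, and only $g^{-1}(C)$ if $C>C_c$. The rate fixes the probability of the posterior $\mathbf u$. The condition $\mathbb E\mathbf p_{\mathsf W}=\mathbf u$ gives the $n$ nonuniform posteriors equal probabilities. This proves uniqueness.

At $C=0$, $\mathsf W$ is independent of $\mathsf X$. At $C=\log n$, the value is $I(\mathsf X;\mathsf Y)=f(1)$, and strict monotonicity forces an optimal $\mathsf W$ to determine $\mathsf X$.

For (4), note that $g'(\beta)\to\infty$ as $\beta\uparrow1$. By (9),

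$$\lim_{\beta\uparrow1}\sigma(\beta)=\lim_{\beta\uparrow1}\rho(\beta)=\frac nN\,\mathsf P(L_1=0)=\frac{n-\bar k}{n-1}.$$

If this limit is below $f(1)/g(1)$, then $f/g$ decreases near $1$, so $\beta_c<1$. Conversely, if $\beta_c<1$, then $\hat R$ is concave and not linear, so its final slope is below $f(1)/g(1)$. Since $f(1)/g(1)=1-H(\mathsf X|\mathsf Y)/\log n$, criterion (4) follows. This proves Theorem 1.

Taking $C=D(\mathbf p)$ in (17) gives $F(\mathbf p)\le R(D(\mathbf p))\le\lambda_cD(\mathbf p)$, the endpoint values of $D(\mathbf p)$ being immediate. Equality holds at $\mathbf v_{\beta_c}$, which proves part 1 of Corollary 1.

The bound in part 2 follows from part 1, (2), and the concavity and monotonicity of $R$. Under the stated condition, $\mathbf q=(1-\theta\beta)\mathbf u+\theta\beta\mathbf w$ for some $\mathbf w\in\Delta_n$. Give probability $1-\theta$ to the posterior $\mathbf u$ and probability $\theta w_i$ to $\beta\mathbf e_i+(1-\beta)\mathbf u$. These posteriors average to $\mathbf q$ and attain the bound. ∎

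### D. Proof of Theorem 2

Let $\Sigma=\sum_i\mathsf A_i\mathsf X_i$, $\mathsf U=(\mathsf A^d,\mathsf Y_2,\dots,\mathsf Y_d)$ and $\tilde{\mathsf Y}=(\mathsf U,\Sigma)$. Each of $\Sigma$ and $\mathsf Y_1$ is independent of $\mathsf U$, so the left side of (5) equals $I(\tilde{\mathsf Y};\mathsf Y_1)$.

We have the Markov chain $\tilde{\mathsf Y}\to\mathsf X_1\to\mathsf Y_1$. The channel from $\mathsf X_1$ to $\tilde{\mathsf Y}$ is doubly transitive, as in Section III-A. By Theorem 1, or by the erasure-type case, we may replace the first channel by some $\mathcal H(\beta_1,C_1/g(\beta_1))$ without decreasing the left side of (5). Repeat this for $i=2,\dots,d$.

After these replacements, the posterior of $\Sigma$ is uniform if any output is erased. Otherwise it is a Hamming vector with parameter $\prod_i\beta_i$. The information is thus $g(\prod_i\beta_i)\prod_iC_i/g(\beta_i)$, which proves both the bound and its attainment. ∎

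### E. Proof of Theorem 3, Part 2

Let $\mathcal O$ be an orbit of $\mathscr G$ on ordered pairs of distinct letters. It does not contain all such pairs. Define a channel with output alphabet $\mathcal O$ by

$$T_{(x,y),i}=\frac1{|\mathcal O|}\Big(\frac12+\frac n3\mathbf 1\{i=x\}+\frac n6\mathbf 1\{i=y\}\Big).$$

By transitivity, each column sums to one. The input symmetry group contains $\mathscr G$, the vector $T\mathbf u$ is uniform, and $L_i$ is the expression in parentheses.

Suppose that $\mathcal H(\beta,\theta)$ is optimal at some $C\in(0,\log n)$. Since $R(C)>0$, both $\beta$ and $\theta$ are positive.

First let $\beta=1$. All entries of $T$ are positive, so $f'(1)$ is finite, whereas $g'(b)\to\infty$ as $b\uparrow1$. For $b$ just below $1$ we therefore have $f(b)/g(b)>f(1)/g(1)$ and $g(b)>C$. Then $\mathcal H(b,C/g(b))$ is strictly better, a contradiction.

Now let $\beta<1$. The vector $\mathbf v_\beta$ must maximize $F$ on its level set of $D$. Otherwise we could replace the Hamming posteriors by the $\mathscr G$-orbit of a better vector, which also averages to $\mathbf u$. By Lagrange multipliers, $\partial_jF(\mathbf v_\beta)$ is the same for all $j\ne1$.

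Put $c=\beta n/(6-3\beta)$. Up to a constant independent of $j\ne1$, this derivative equals

$$\frac{n}{6|\mathcal O|}\Big(\log(1+2c)\,\mathbf 1\{(1,j)\in\mathcal O\}+2\log(1+c)\,\mathbf 1\{(j,1)\in\mathcal O\}\Big).$$

The two coefficients are positive and unequal, so the value determines both indicators. Hence $\mathbf 1\{(1,j)\in\mathcal O\}$ does not depend on $j\ne1$. By transitivity, $\mathcal O$ then contains all ordered pairs of distinct letters, a contradiction. ∎
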